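# Past the edge of chaos: a locally stable condensate in noiseless recurrent networks of finite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The field theory of a random recurrent network resembles the $O(N)$ vector model, which has a condensed phase beyond its critical point. We ask whether the network has one too. For the continuous-time $\tanh$ network with $N$ neurons, independent Gaussian weights, and no noise, bias or input, we prove that it does. For each $\delta>0$, with probability tending to one, there is a locally stable limit cycle at every gain $1\le g\le 1+N^{-1/4-\delta}$. Mean-field theory predicts chaos for all $g>1$, and the origin loses stability within $N^{-1/2+o(1)}$ of $g=1$. The cycle is concentrated on the rightmost eigenmode of the weights, and its amplitude obeys the gap equation of the vector model. Its relative distance from that eigenmode is $\epsilon N^{1/4+o(1)}$, where $\epsilon$ is the distance from the linear instability. We do not prove that the cycle attracts typical initial conditions, or that chaos begins where the window ends.

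## 1 Introduction

Wide random networks pass from order to chaos as the variance of their weights increases, and they carry information furthest near the transition. The location of the transition is usually computed at infinite width. It is therefore natural to ask how far finite width can move it.

This question motivated Grosvenor and Jefferson [1]. They constructed a field theory for networks with leak rate $\gamma$, weight variance $\sigma_w^2/N$, bias variance $\sigma_b^2$ and noise strength $\kappa$, and found that its diagrams are organized like those of the $O(N)$ vector model. Without input, their tree-level two-point function $c(\tau)$ and correlation length $\xi_0$ satisfy

$$c(0)=\tfrac{\kappa}{2}\,\xi_0+\sigma_b^2\,\xi_0^2,\qquad \xi_0^{-2}=\gamma^2-\sigma_w^2\,(1-2c(0)).\tag{1.1}$$

Their expansion is confined to the ordered side, where they found no shift of the critical point.

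Their analogy, however, also makes a prediction about the other side. In (1.1), $\xi_0$ can be infinite at finite $c(0)$ only if $\kappa=\sigma_b=0$. The first equation then reads $c(0)\,\xi_0^{-2}=0$, and for $\sigma_w>\gamma$ it has a second branch,

$$\sigma_w^2\,(1-2c(0))=\gamma^2 .\tag{1.2}$$

In the vector model, this is the gap equation of the broken phase: the field condenses into one mode, and a Goldstone mode keeps the correlation length infinite. A network with given weights has no $O(N)$ symmetry, and mean-field theory (MFT) says that it is chaotic here [2]. *Does the condensed phase exist in the network, and how far does it extend?*

To state the answer, measure time in units of $1/\gamma$ and set $g=\sigma_w/\gamma$. The network is

$$\dot h=-h+gW\phi(h),\qquad h\in\mathbb R^N,\qquad W_{ij}\ \text{i.i.d.}\ \mathcal N(0,1/N).\tag{1.3}$$

We assume that $\phi$ is odd and smooth, that its derivatives grow at most polynomially, and that $\phi(h)=h-h^3/3+O(h^5)$. This covers $\tanh$ and its cubic truncation.

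Let $\lambda$ be the eigenvalue of $W$ with the largest real part, chosen with $\operatorname{Im}\lambda\ge0$. With probability tending to one it is simple and non-real, and $\operatorname{Re}\lambda-1\sim\sqrt{\log N/8N}$ [12, 13]. Let $\mathcal E\subset\mathbb R^N$ be its invariant plane. The distance from the linear instability of the origin is

$$\epsilon:=g\operatorname{Re}\lambda-1 .$$

For a periodic solution, let $c(\tau)$ be the time average of $h(t)\cdot h(t+\tau)/N$.

**Theorem 1.** *Fix $\delta,\nu>0$. With probability tending to one as $N\to\infty$, for every $g$ such that*

$$N^{-1}\le\epsilon\le N^{-1/4-\delta},\tag{1.4}$$

*the network (1.3) has a non-constant periodic solution with the following properties. The error terms are uniform in $g$.*

*(a) Stability. The Floquet multiplier $1$ is simple, and all other Floquet exponents have real part at most $-\frac12\min\{\epsilon,\,N^{-1/2}/\log N\}$.*

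*(b) Two-point function. The angular frequency is $\Omega=(1+o(1))\operatorname{Im}\lambda$. Uniformly in $\tau$,*

$$c(\tau)=\epsilon\,[\cos\Omega\tau+o(1)],\qquad c(0)=\epsilon\,[1+O(N^{-1/4+\nu})].$$

*(c) Condensation.*

$$\epsilon N^{1/4-\nu}\le\max_t\frac{\operatorname{dist}(h(t),\mathcal E)}{\sqrt{N\epsilon}}\le\epsilon N^{1/4+\nu}.$$

By (a), the cycle attracts an open set of initial conditions, on which the largest Lyapunov exponent is zero. Its phase is the Goldstone mode. Part (b) is the gap equation (1.2) to leading order, with $\sigma_w$ replaced by $\sigma_w\operatorname{Re}\lambda$. Part (c) shows that the correction to the vector-model picture has size $\epsilon N^{1/4}$, so the exponent $1/4$ is a property of the orbit and not only of our estimates.

Each of these cycles has an undamped two-point function, but the ensemble dephases.

**Corollary 2.** *Let $g$ be deterministic, with $1\le g\le1+N^{-1/4-\delta}$. The cycle of Theorem 1 exists with probability tending to one. Averaging over the networks for which it exists, for fixed $x$,*

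$$\mathbb E\,\frac{c(\tau)}{c(0)}\longrightarrow e^{-x^2/4}\qquad\text{at }\ \tau=x\,\big(\tfrac12N\log N\big)^{1/4}.$$

### Relation to other work

Limit cycles between the quiescent and chaotic phases of finite networks were already seen in the simulations of Sompolinsky, Crisanti and Sommers [2]. A route to chaos through Hopf bifurcations was described for discrete time in [4], and the dependence of the onset of chaos on $N$ was measured in [5]. Wainrib and García del Molino [6] related finite-size effects near threshold to extreme eigenvalues. The exactly symmetric theory of sec. 2 is a soft version of the asymmetric spherical model [7]. We know of no earlier proof that a cycle of (1.3) is stable on a quantified range of gains, or of the scale $N^{-1/4}$.

The difficulty is uniformity in $N$. The Hopf theorem gives a window of unspecified size. The resolvent of $W$ near $\lambda$ has norm about $N^{3/4}$, so a direct norm estimate requires $\epsilon\ll N^{-3/4}$. Further eigenvalues become unstable at $\epsilon\approx N^{-1/2}$. Near the upper end of (1.4), the circular law places almost $N^{5/8}$ eigenvalues in the unstable region.

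Mean-field limit theorems such as [8], and the $1/N$ expansions of [1, 9], hold the gain fixed. Seleznova [10] showed that infinite-width theory for critical *linear* recurrences fails at depth $\sqrt N$. Caesar [11] found a shift of order $1/N$ in the edge of chaos of feedforward networks. Our result concerns the nonlinear recurrent network at infinite time.

We borrow two sets of tools. The first is the theory of the Ginibre edge [12–18]. One estimate that we need is proved in [14] for complex matrices only, so we prove a real version by a computation in the style of Edelman [22] and Fyodorov [23]. The second comes from approximate message passing: alternating traceless matrices with nonlinearities that have no linear part [19], and revealing a Haar matrix one vector at a time [20, 21]. Here the normalized matrices have operator norm of order $\sqrt N$, so that argument must be carried out to relative precision $N^{-1/2}$.

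In sec. 2 we separate the $O(N)$-symmetric part of the interaction and remove it by a change of variables. In sec. 3 we bound the resolvent at the edge of the spectrum. In sec. 4 we control the remaining interaction to all orders and prove Theorem 1 and Corollary 2. Sec. 5 discusses what remains open, and appendix A contains the singular value estimate.

## 2 The $O(N)$-symmetric theory

We write $|x|$ for the Euclidean norm, $x\cdot y=\sum_ix_iy_i$ (also for complex vectors), $\langle x,y\rangle=x\cdot y/N$ and $Q(x)=\langle x,x\rangle$. Products of vectors are componentwise. The notation $A\prec B$, or $A=O_\prec(B)$, means that for all $\xi,D>0$ we have $\mathbb P(|A|>N^\xi B)\le N^{-D}$ for large $N$, uniformly in all parameters.

It suffices to prove Theorem 1 for $\delta\le1/10$ and $\nu\le\delta/100$, with $3\nu$ in place of $\nu$. Set

$$\rho=\frac{N^{-1/2}}{\log N},\qquad\Lambda=N^{1/4+\nu},\qquad\vartheta=N^{-\delta/4},\qquad r=\epsilon N^{-1/4+2\nu},\qquad\mu_0=\min\{\epsilon,\rho\}.$$

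In the range (1.4) we have $r\ll\mu_0$ and $(\epsilon+\rho)\Lambda\ll\vartheta^2$.

### 2.1 Removing the symmetric interaction

For a standard normal $\mathsf z$, define

$$a(q)=\mathbb E\,\phi'(\sqrt q\,\mathsf z)=1-q+O(q^2),\qquad b(q)=\frac1{g\,a(q)} .$$

The symmetric part of $\phi(h)$ is $a(Q(h))\,h$. It has relative size $\epsilon$, which can greatly exceed the gap between the leading eigenvalues. We therefore treat it exactly.

Introduce a new time by $dt=b(Q(h))\,ds$, and write $h=\sqrt{\epsilon p}\,u$ with a scalar $p>0$. For a real constant $\alpha$, consider

$$u'=(W-\alpha)u+WY(u,p),\qquad p'=2p\,\big[\alpha-b(\epsilon pQ(u))\big],\tag{2.1}$$

where primes denote $d/ds$ and

$$Y(u,p)=\frac{\phi(\sqrt{\epsilon p}\,u)}{\sqrt{\epsilon p}\;a(\epsilon pQ(u))}-u .$$

Every solution of (2.1) gives $h'=-bh+W\phi(h)/a$, which is (1.3) in the time $s$. The system has the gauge symmetry $(u,p)\to(ku,\,p/k^2)$ for constant $k>0$.

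If $Y$ is dropped, the equation for $u$ is linear, and the rightmost mode dominates at any gain. This is the condensate. We shall expand around

$$X^{(0)}=(u^{(0)},1),\qquad u^{(0)}(\theta)=we^{i\theta}+\bar we^{-i\theta},\qquad Ww=\lambda w,\quad|w|^2=N/2,$$

where $\theta=\omega s$. The mean of $Q(u^{(0)})$ over $\theta$ is $1$. The number $z=\alpha+i\omega$ will be fixed in subsec. 4.4. Until then it ranges over the disc $|z-\lambda|\le r$.

### 2.2 Vertices

Write the second equation of (2.1) as

$$p'=-2\epsilon(p-1)+\epsilon Z(u,p),$$

and let $\mathcal N=(Y,Z)$. Let $\mathcal N_n=(Y_n,Z_n)$ be the polynomial obtained by Taylor expanding $Y$ to order $n$ in $\epsilon p$, and $b$ to order $n+1$ in its argument.

Define the Wick product ${:}x_1\cdots x_m{:}$ as the sum over partial pairings of the factors, where each pair contributes $-\langle x_j,x_l\rangle$ and the unpaired vectors are multiplied together. It is multilinear, and the components of ${:}u^m{:}$ are Hermite polynomials of variance $Q(u)$.

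Regard $Q$ for a moment as an independent variable. Gaussian integration by parts and the definition of $a$ show that $Y_i$ is orthogonal to $u_i$ under $\mathcal N(0,Q)$, for every small value of $\epsilon p$. It is also odd in $u_i$. Its Taylor coefficients inherit both properties, so

$$Y_n=\sum_{j=1}^n(\epsilon p)^j\sum_{m=1}^j y_{jm}\,Q(u)^{j-m}\,{:}u^{2m+1}{:}\,,\qquad y_{11}=-\tfrac13,\tag{2.2}$$

with constants $y_{jm}$. Every vertex is thus a Wick product of degree at least three.

Next, $b(q)=(1+\epsilon)^{-1}\operatorname{Re}\lambda\,(1+q+O(q^2))$ and $|\alpha-\operatorname{Re}\lambda|\le r$. Hence

$$Z_n=2(p-1)+2p\,(1-pQ(u))+\mathcal P(p,Q(u)),\tag{2.3}$$

where $\mathcal P$ is a polynomial of bounded degree with coefficients $O(N^{-1/5})$.

Finally, if $\frac12\le p\le2$ and $\max_i|u_i|\prec1$, Taylor's theorem gives the crude bounds

$$\|D\mathcal N\|+\|D^2\mathcal N\|\le N,\qquad|\mathcal N-\mathcal N_n|+\|D\mathcal N-D\mathcal N_n\|\le N\epsilon^n .\tag{2.4}$$

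## 3 The edge of the spectrum

Let $R(z)=(z-W)^{-1}$ and $M(z)=WR(z)=zR(z)-1$. Let $\Pi$ be the spectral projection of $\lambda$, and let $P_\perp$ be the orthogonal projection onto $\mathcal E^\perp$. The norm that will govern the expansion is

$$[\![M]\!]:=N^{-1/2}\big(\|M\|_{\rm HS}+|\operatorname{Tr}M|\big).$$

Besides $\|W\|\to2$, we use three published results on real Ginibre matrices.

* **Rightmost eigenvalues** ([12]; [13, Theorem 2]). Let $\ell=\frac12(\log N-5\log\log N-\log2\pi^4)$. Write the eigenvalues as $1+\sqrt{\ell/4N}+x/\sqrt{4\ell N}+iy/(\ell N)^{1/4}$. On each set $\{x\ge x_0,\ y\ge0\}$, the points $(x,y)$ converge to a Poisson process of intensity $e^{-x-y^2}/\sqrt\pi$.
* **Spectral radius** [15]. It equals $1+(1+o(1))\sqrt{\log N/4N}$ in probability.
* **Local law** ([16, Theorem 5.2 and Lemma 3.3]; cf. [17] and [14, Theorem 2.6]). Let $1\le|z|\le r_0:=1+N^{-1/2}\log N$ and $N^{-3/4+\xi}\le\eta\le1$, with $\xi>0$ fixed. Let $s_1\le s_2\le\dots$ be the singular values of $B=z-W$. Then

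$$\Sigma(\eta):=\sum_i\frac{\eta^2}{s_i^2+\eta^2}=N\eta m+O_\prec(1),\qquad\operatorname{Tr}B^*(BB^*+\eta^2)^{-1}=\frac{N\bar zm}{m+\eta}+O_\prec(\eta^{-1}).\tag{3.1}$$

Here $m>0$ solves $m(m+\eta)+|z|^2m/(m+\eta)=1$, and $m\asymp\eta^{1/3}$ in this range. By continuity and a union bound, (3.1) holds simultaneously in $z$.

**Proposition 3.** *With probability tending to one, the following hold.*

*(i) $\|W\|\le3$, $\lambda$ is simple, and $N^{-1/4}/\log N\le\operatorname{Im}\lambda\le N^{-1/4}$. Every eigenvalue other than $\lambda,\bar\lambda$ has real part at most $\operatorname{Re}\lambda-4\rho$.*

*(ii) $[\![\Pi]\!]\le\rho\Lambda$. For all $z$ with $\operatorname{Re}z\ge\operatorname{Re}\lambda-2\rho$,*

$$\Big[\!\!\Big[\,M(z)-\frac{\lambda\Pi}{z-\lambda}-\frac{\bar\lambda\bar\Pi}{z-\bar\lambda}\,\Big]\!\!\Big]\le\Lambda .$$

*(iii) At $z_3=\operatorname{Re}\lambda+3i\operatorname{Im}\lambda$, we have $\|P_\perp M(z_3)\|\ge N^{3/4-\nu}$.*

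*Proof.* Part (i) follows from the Poisson limit.

For (ii), put $\xi=\nu/10$ and

$$\mathcal R=\{|z|\ge r_0\}\cup\{\operatorname{Re}z\ge\operatorname{Re}\lambda-2\rho\}.$$

Let $\Gamma$ be the union of $\partial\mathcal R$ and the circle $|z-\lambda|=2\rho$. With probability tending to one, $\Gamma$ is at distance at least $2\rho$ from the spectrum. Moreover its $\rho$-neighborhood lies in the union of the deterministic sets

$$\mathcal D_1=\{\,\big||z|-r_0\big|\le\rho\,\},\qquad\mathcal D_2=\{\operatorname{Re}z\ge1+(1-\xi)\sqrt{\log N/8N},\ \ |z|\le r_0+\rho\}.$$

We first bound $\|R\|$ on $\Gamma$. Let $f(z)=\log_+\!\big(\|R(z)\|/N^{3/4+2\xi}\big)$, so that

$$\mathbb Ef(z)=\int_{N^{2\xi}}^\infty\mathbb P\big(\|R(z)\|\ge LN^{3/4}\big)\,\frac{dL}L .$$

Apply Lemma 6 of appendix A, with $D=\sqrt N(|z|^2-1)$. On $\mathcal D_1$ we have $D\ge\log N$, and $\mathbb Ef$ is smaller than any power of $N$. On $\mathcal D_2$ we have $e^{-(D-1)^2/2}\le N^{-1/4+\xi}$. The area of $\mathcal D_2$ is $N^{-3/4+o(1)}$, and the integral of $e^{-N(\operatorname{Im}z)^2}$ over it is $N^{-1+o(1)}$. Therefore

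$$\mathbb E\int_{\mathcal D_1\cup\mathcal D_2}f\le N^{-1-\xi+o(1)}=o(\rho^2).$$

The function $f$ is subharmonic off the spectrum. Markov's inequality and the mean value inequality on discs of radius $\rho$ give $f\le1$ on $\Gamma$, with probability tending to one.

Now take $\eta=N^{-3/4+\xi}$, so that $\Sigma(\eta)\asymp N^{4\xi/3}$. The singular value decomposition gives

$$\|R\|_{\rm HS}^2\le(\|R\|^2+\eta^{-2})\,\Sigma(\eta),\qquad\big|\operatorname{Tr}R-\operatorname{Tr}B^*(BB^*+\eta^2)^{-1}\big|\le\|R\|\,\Sigma(\eta).$$

Since $|z|^2m/(m+\eta)=1+O(\eta^{2/3})$, the terms of order $N$ cancel in $\operatorname{Tr}M=z\operatorname{Tr}R-N$. We obtain $[\![M]\!]\le N^{1/4+4\xi}$ on $\Gamma$.

Cauchy's formula on the small circle now bounds the residue $\lambda\Pi$. The function in (ii) is holomorphic on $\mathcal R$ and vanishes at infinity, so the maximum principle completes (ii).

For (iii), suppose that $s_3>N^\xi\eta$ at $z=z_3$. Then

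$$\Sigma(\eta)\le2+2N^{-2\xi}\,\Sigma(N^\xi\eta)=O(N^{2\xi/3}),$$

a contradiction. Hence the third largest singular value of $M(z_3)$ is at least $N^{3/4-2\xi}-1$. Since $1-P_\perp$ has rank two, (iii) follows. ∎

## 4 Perturbative corrections

The law of $W$ is invariant under orthogonal conjugation. We may therefore write $W=OW_0O^{\mathsf T}$, where $O$ is Haar distributed on $O(N)$ and independent of the Ginibre matrix $W_0$. The events in sec. 3 depend only on $W_0$. From now on we fix a $W_0$ for which they hold, and probabilities refer to $O$. We also take $w=Ow_0$, with $w_0$ deterministic.

### 4.1 Propagators

We work with $2\pi$-periodic functions of $\theta$ with values in $\mathbb C^N\times\mathbb C$, and denote Fourier coefficients by hats. For $\operatorname{Re}\mu=-\mu_0$ and $|\operatorname{Im}\mu|\le\omega/2$, let $G_\mu$ act on the $k$-th mode by

$$M(\mu+\alpha+ik\omega)\quad\text{on the vector part},\qquad\frac{\epsilon}{\mu+2\epsilon+ik\omega}\quad\text{on the scalar part}.$$

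Define $G_0$ by the same formulas at $\mu=0$, but omit the pole term at $\lambda$ when $k=1$ and the pole term at $\bar\lambda$ when $k=-1$. Then $G_0$ preserves real functions. We use $G$ for any of these operators.

By Proposition 3, the matrix multipliers of $G_0$ satisfy $[\![M]\!]\le2\Lambda$. Those of $G_\mu$ are evaluated at distance at least $\mu_0/2$ from the poles, so they satisfy $[\![M]\!]\le C\Lambda\rho/\mu_0$. In both cases,

$$\epsilon\,[\![\text{matrix multiplier}]\!]\le\vartheta^2,\qquad|\text{scalar multiplier}|\le\begin{cases}1,&k=0,\\ 2\epsilon/\omega\le\vartheta^2,&k\ne0.\end{cases}\tag{4.1}$$

In particular all multipliers have operator norm at most $N^{3/2}$. They are $O(1/|k\omega|)$ when $|k|\omega\ge10$. Summing their squares gives

$$\|G\|_{L^2\to C^0}\le N^2.\tag{4.2}$$

### 4.2 Feynman rules

We reveal $O$ through a bounded number of queries. At each stage we know orthonormal vectors $f_1,\dots,f_j$ and their images $Of_1,\dots,Of_j$. A vector is *known* if these data determine it.

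A *forward query* of a known vector $x$ takes $f_{j+1}$ to be the normalized component of $x$ orthogonal to the earlier $f_i$, and reveals $Of_{j+1}$. A *backward query* of a known vector $y$ takes $Of_{j+1}$ to be the normalized component of $y$ orthogonal to the earlier $Of_i$, and reveals $f_{j+1}$. If the component vanishes, any known unit vector in the complement is used. Complex vectors are queried through their real and imaginary parts. The sequence of query types will always be deterministic.

By invariance of Haar measure, each revealed vector is conditionally uniform on the unit sphere orthogonal to its predecessors. Give it an independent $\chi$-distributed length, and add an independent standard Gaussian vector in the span of the predecessors. This produces i.i.d. standard Gaussian vectors $\zeta_j\in\mathbb R^N$ with

$$|\sqrt N\,Of_j-\zeta_j|\prec1\quad(j\text{ forward}),\qquad|\sqrt N\,f_j-\zeta_j|\prec1\quad(j\text{ backward}).\tag{4.3}$$

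Let $F$ be the set of all forward indices in the sequence. We distinguish two kinds of known vectors:

* An *output of size $S$* has the form $\sum_{j\in F}\beta_j\zeta_j+e$, with $|\beta_j|\prec S$ and $|e|\prec S$. The coefficients may be random. Its norm is $\prec S\sqrt N$, and its components are $\prec S$.
* An *input of size $S$* is a vector $y$ with $|y|\prec S\sqrt N$ and $|\zeta_j\cdot y|\prec S\sqrt N$ for all $j\in F$.

**Lemma 4.** *After a bounded number of further queries, the following hold.*

*(i) If $x_0$ is deterministic and $|x_0|\le\sqrt N$, then $Ox_0$ is an output of size $1$.*

*(ii) A Wick product of $m\ge3$ outputs of sizes $S_1,\dots,S_m$ is an input of size $S_1\cdots S_m$.*

*(iii) If $y$ is an input of size $S$ and $M=OM_0O^{\mathsf T}$ with $M_0$ deterministic, then $My$ is an output of size $S\,[\![M]\!]$.*

*Proof.* We may take all vectors and matrices real, and all sizes and $[\![M]\!]$ equal to one. We begin with an observation. Suppose that $x$ is known and

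$$|x|\prec\sqrt N,\qquad|f_j\cdot x|\prec1\quad\text{for every backward }j\text{ so far}.\tag{4.4}$$

After a forward query, $Ox=\sum_j(f_j\cdot x)\,Of_j$. By (4.3), this is an output of size $1$.

(i) For backward $j$, (4.3) gives $\sqrt Nf_j\cdot x_0=\zeta_j\cdot x_0+O_\prec(\sqrt N)\prec\sqrt N$. So $x_0$ satisfies (4.4).

(ii) Expand by multilinearity, so that each factor is either some $\zeta_j$ or a remainder $e$. All factors have components $\prec1$, and a contraction involving a remainder is $\prec N^{-1/2}$. Every term containing a remainder therefore has norm $\prec1$, and so satisfies the bounds for an input.

In the other terms, replace each $\langle\zeta_j,\zeta_l\rangle$ by $\delta_{jl}$. This changes the vector by $O_\prec(1)$ in norm. The components of the resulting vector $y$ are i.i.d. Hermite polynomials of total degree $m\geq 3$ in the components of the $\zeta$'s. Hence $\zeta_j\cdot y$ is a sum of $N$ centered i.i.d. variables with all moments finite, and it is $\prec\sqrt N$.

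(iii) Query $y$ backward, so that $O^{\mathsf T}y=\sum_j(Of_j\cdot y)f_j$. For forward $j$ the coefficient is $\prec1$, by (4.3) and the definition of an input. Thus

$$O^{\mathsf T}y=\sum_{j\text{ backward}}\beta_j\zeta_j+e,\qquad|\beta_j|\prec1,\quad|e|\prec1 .$$

Concentration of Gaussian quadratic forms gives

$$|M_0\zeta_j|+|M_0^{\mathsf T}\zeta_j|+|\zeta_l\cdot M_0\zeta_j|\prec\|M_0\|_{\rm HS}+|\operatorname{Tr}M_0|=\sqrt N .$$

Also $\|M_0\|\le\sqrt N$. So $x=M_0O^{\mathsf T}y$ satisfies $|x|\prec\sqrt N$, and $|\zeta_l\cdot x|\prec\sqrt N$ for every backward $l$. By (4.3), this implies (4.4). ∎

A vertex followed by a propagator therefore costs $\epsilon[\![M]\!]\approx\epsilon N^{1/4}$. The operator norm would have given $\epsilon N^{3/4}$.

### 4.3 Power counting to all orders

Call a periodic function $\Delta=(U,P)$ *regular of size $S$* if its Fourier coefficients are known, vanish outside a deterministic set of bounded cardinality, and satisfy:

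* every $\hat U_k$ is an output of size $S$;
* $|\hat P_k|\prec S$ for $k\ne0$, and $|\hat P_0|\prec S/\vartheta$.

The zero mode of $P$ is weighted differently because its propagator in (4.1) is not small.

**Lemma 5.** *Suppose that $X-X^{(0)}$ is regular of size $\vartheta^2$ and $\Delta$ is regular of size $S$. After a bounded number of queries, $G\,D\mathcal N_n(X)\Delta$ is regular of size $\vartheta S$. If $G=G_0$, its vector coefficients are outputs of size $\epsilon\Lambda S/\vartheta$.*

*Proof.* Write $X=(u,p)$. By Lemma 4(i), the coefficients of $u$ are outputs of size $1$. By (2.2), each Fourier coefficient of $DY_n(X)\Delta$ is a bounded sum of scalar multiples of Wick products of at least three outputs. Each term carries a factor of $\epsilon$ and exactly one coefficient of $\Delta$. By Lemma 4(ii), the sum is an input of size $\epsilon S/\vartheta$. Lemma 4(iii) and subsec. 4.1 give both claims for the vector part.

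For the scalar part, (2.3) gives

$$DZ_n(X)\Delta=4\,(1-pQ(u))\,P-4p^2\langle u,U\rangle+O_\prec(N^{-1/5}S/\vartheta).$$

All Fourier coefficients of this expression are $\prec S/\vartheta$. By (4.1), the nonzero modes are $\prec\vartheta S$ after applying $G$.

The mean of $1-pQ(u)$ is $\prec\vartheta$, since the mean of $Q(u^{(0)})$ is one. This compensates for the larger size of $\hat P_0$. The zero mode is therefore $\prec S=(\vartheta S)/\vartheta$, as required. ∎

Now define the real trigonometric polynomials

$$X^{(j+1)}=X^{(0)}+G_0\,\mathcal N_n(X^{(j)}).$$

The vector coefficients of $X^{(1)}-X^{(0)}$ are outputs of size $\epsilon\Lambda$, by Lemma 4. The function $Z_n(X^{(0)})$ is bounded and has mean $O(N^{-1/5})$. So $X^{(1)}-X^{(0)}$ is regular of size $\vartheta^2$.

The difference $\mathcal N_n(X^{(j)})-\mathcal N_n(X^{(j-1)})$ is the integral of $D\mathcal N_n$ along a segment. The integrand is a polynomial, so a fixed quadrature rule turns the integral into a finite sum. Lemma 5 then shows by induction that $X^{(j+1)}-X^{(j)}$ is regular of size $\vartheta^{j+2}$, with vector coefficients of size $\epsilon\Lambda\vartheta^j$.

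For fixed $n$ and $K\geq 1$, we conclude that

$$\|X^{(K+1)}-X^{(K)}\|_{C^0}\prec\sqrt N\,\vartheta^K,\qquad\|u^{(K)}-u^{(0)}\|_{C^0}\prec\sqrt N\,\epsilon\Lambda,\tag{4.5}$$

$$\|p^{(K)}-1\|_{C^0}\prec\vartheta,\qquad\max_{i,\theta}|u^{(K)}_i(\theta)|\prec1,\qquad\big|\Pi\,\widehat{Y_n(X^{(K)})}_1\big|\prec\sqrt N\,\epsilon\rho\Lambda .\tag{4.6}$$

The last bound is Lemma 4(iii) with $M=\Pi$.

We shall also need the third harmonic. That of $Y_n(X^{(0)})$ is $-\frac\epsilon3\,{:}w^3{:}$ plus an input of size $\epsilon^2$. Cauchy's estimate on a disc of radius $\rho$ gives $[\![M(\alpha+3i\omega)-M(z_3)]\!]\le C\Lambda r/\rho\le\Lambda\vartheta$. Hence

$$\big|\hat u^{(K)}_3+\tfrac\epsilon3\,M(z_3)\,{:}w^3{:}\big|\prec\sqrt N\,\epsilon\Lambda\vartheta .\tag{4.7}$$

Finally, let $A=G\,D\mathcal N_n(X^{(K)})$. With $e_i$ the standard basis vectors, the functions $(\sqrt N\,Oe_i\,e^{ik\theta},0)$ and $(0,e^{ik\theta})$ are regular of size $1$. By Lemma 5, for fixed $j$ their images under $A^j$ have norm $\prec\sqrt N\vartheta^j$. We take a union bound over $i$ and over $|k|\le N^{10}$. For larger $|k|$, the same bound follows from the decay of the multipliers. Since $A^j$ shifts frequencies by a bounded amount,

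$$\|A^j\|_{L^2\to L^2}\prec N\vartheta^j.$$

Fix $J$ with $\vartheta^J\le N^{-2}$. Then $\|A^J\|\le\frac12$, and the Neumann series gives

$$\|(1-\chi A)^{-1}\|_{L^2\to L^2}\le N^2\qquad\text{for all }\chi\in[0,1].\tag{4.8}$$

The exponent here does not depend on $n$ or $K$.

So far $\epsilon$, $z$ and $\mu$ were fixed. The iterates, and the images of the test functions with $|k|\le N^{10}$, are obtained by boundedly many polynomial operations and multipliers. They are therefore Lipschitz in $(\epsilon,z,\mu)$ with constant $N^C$, where $C$ depends only on $n$, $K$ and $J$. This uses $\epsilon\ge N^{-1}$. A union bound over a net of polynomial size shows that (4.5)–(4.8) hold simultaneously for all allowed parameters. We work on this event from now on.

### 4.4 The exact orbit

Let $\mathcal T(X)=X^{(0)}+G_0\,\mathcal N(X)$, with the full nonlinearity. By (2.4), (4.2) and (4.5), we can fix $n$ and $K$ so large that

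$$\|\mathcal T(X^{(K)})-X^{(K)}\|_{C^0}\le N^{-50},\qquad\|G\,D\mathcal N(X)-A\|_{L^2\to C^0}\le N^{-36}\tag{4.9}$$

whenever $\|X-X^{(K)}\|_{C^0}\le N^{-40}$.

Take $G=G_0$. The identity $(1-A)^{-1}=1+A(1-A)^{-1}$ and (4.8) bound the inverse on $C^0$ by $N^6$. Consider the map

$$X\longmapsto X+(1-A)^{-1}\big(\mathcal T(X)-X\big)$$

on the real ball of radius $N^{-40}$ about $X^{(K)}$. It moves the center by at most $N^{-44}$, and its derivative has norm at most $N^{-30}$. It therefore has a unique fixed point $X=(u,p)$ in the ball, which depends continuously on $z$.

The equation $X=\mathcal T(X)$ is (2.1) in Fourier space, except in the modes $k=\pm1$, where a pole was omitted. For $k=1$ it gives

$$(z-W)\hat u_1-W\hat Y_1=(z-\lambda)w-\lambda\Pi\hat Y_1 .$$

Both terms on the right are multiples of $w$. We thus obtain a solution of (2.1) as soon as

$$z=\lambda+\lambda\,\frac{w^*\Pi\hat Y_1}{|w|^2}.$$

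By (4.6) and (2.4), the last term has modulus at most $r$. Brouwer's theorem provides a solution in the disc $|z-\lambda|\le r$, and we fix $z$ at this value. Then $h=\sqrt{\epsilon p}\,u$ is a periodic solution of (1.3). By (4.5) and (4.6), it is not constant.

### 4.5 The largest Lyapunov exponent

For $\chi\in[0,1]$, consider the periodic linear system

$$U'=(W-\alpha)U+\chi\,W\,DY(X)(U,P),\qquad P'=-2\epsilon P+\chi\,\epsilon\,DZ(X)(U,P).$$

At $\chi=1$ this is the linearization of (2.1) along our orbit.

Suppose that it had a Floquet exponent $\mu$ with $\operatorname{Re}\mu=-\mu_0$. We may take $|\operatorname{Im}\mu|\le\omega/2$. The corresponding solution is $e^{\mu s}\Delta(\omega s)$ with $\Delta\ne0$ periodic, and in Fourier space the system reads

$$\Delta=\chi\,G_\mu\,D\mathcal N(X)\,\Delta .$$

This contradicts (4.8) and (4.9).

The number of exponents with real part greater than $-\mu_0$, counted with multiplicity, is therefore independent of $\chi$. At $\chi=0$ the exponents are $-2\epsilon$ and the eigenvalues of $W-\alpha$. Exactly two of them lie to the right of the line, namely $\lambda-\alpha$ and $\bar\lambda-\alpha$. So there are exactly two at $\chi=1$.

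The derivative of $(u,p)\mapsto h$ is surjective. Its kernel is spanned by the gauge direction $(u,-2p)$, which is a periodic solution of the linearization. Passing to $h$ therefore removes one multiplier equal to $1$ and keeps all the others. The one remaining exponent to the right of the line must be the trivial exponent of time translation.

Changing the time variable does not change the Poincaré map, so the multipliers are those of (1.3). Integrating $p'/p$ over a period in (2.1) gives

$$\oint dt=\oint b\,ds=\alpha\oint ds .\tag{4.10}$$

In the time $t$, the nontrivial exponents thus have real part below $-\mu_0/\alpha\le-\mu_0/2$. This proves Theorem 1(a).

### 4.6 The two-point function

By (4.10), $\Omega=\omega/\alpha=(1+o(1))\operatorname{Im}\lambda$. Along the orbit $Q(h)=O(\epsilon)$, so $d\theta/dt=\Omega\,(1+O(\epsilon))$. The difference $\theta-\Omega t$ is periodic, and hence is $O(\epsilon)$ at all times. Together with (4.5) and (4.6), this gives

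$$h(t)=\sqrt\epsilon\,\big[u^{(0)}(\Omega t)+o(\sqrt N)\big],$$

and therefore $c(\tau)=\epsilon[\cos\Omega\tau+o(1)]$.

Since $ds=g\,a\,dt$, equation (4.10) is also an exact gap equation,

$$g\,\alpha\;\overline{a(Q(h))}=1,$$

where the bar denotes the average over $t$. Inserting $a(q)=1-q+O(q^2)$ and $|\alpha-\operatorname{Re}\lambda|\le r$ gives $c(0)=\epsilon+O(r+\epsilon^2)$. This proves Theorem 1(b).

For Corollary 2, apply the theorem with a smaller $\delta$. The rightmost point of the Poisson process in sec. 3 has ordinate $y$ with density $2e^{-y^2}/\sqrt\pi$ on $y>0$. Hence $\Omega\,(\frac12N\log N)^{1/4}$ converges in law to $y$. Since $|c(\tau)|\le c(0)$ and $\mathbb E\cos(xy)=e^{-x^2/4}$, the corollary follows. ∎

### 4.7 The size of the leading correction

The upper bound in Theorem 1(c) follows from (4.5), because $u^{(0)}$ takes values in $\mathcal E$. For the lower bound we use

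$$\max_\theta|P_\perp u(\theta)|\ge|P_\perp\hat u_3| .$$

By (4.7), it is enough to bound $P_\perp M(z_3)\,y$ from below, where $y={:}w^3{:}$. This vector does not depend on $g$.

Reveal $O$ only on the plane $O^{\mathsf T}\mathcal E$, which is determined by $W_0$. Then $w=\beta_1\zeta_1+\beta_2\zeta_2+O_\prec(1)$, with deterministic coefficients satisfying $|\beta_1|^2+|\beta_2|^2=\frac12$. The proof of Lemma 4(ii) and the law of large numbers give

$$|y|^2/N\to6\cdot(\tfrac12)^3=\tfrac34,\qquad|y-P_\perp y|\prec1 .$$

The matrix $P_\perp M(z_3)$ vanishes on $\mathcal E$, because $\mathcal E$ is invariant under $W$. It therefore has a top right singular vector $Ov_0$, with $v_0$ deterministic and orthogonal to the revealed plane.

Conditionally on the revealed data, $(Ov_0)^*y$ is a linear form in a $2\times2$ corner of a Haar matrix in $O(N-2)$, with coefficients of Euclidean norm $|P_\perp y|$. Such a corner, multiplied by $\sqrt N$, converges to a standard Gaussian matrix. Hence $|(Ov_0)^*y|\ge N^{-\nu}$ with probability tending to one. Proposition 3(iii) then gives

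$$|P_\perp M(z_3)\,y|\ge N^{3/4-2\nu}.$$

The error in (4.7) is at most $\epsilon N^{3/4+2\nu-\delta/4}$, which is negligible in comparison with $\epsilon N^{3/4-2\nu}$. So $|P_\perp\hat u_3|\ge2\epsilon N^{3/4-3\nu}$ for large $N$. Since $p=1+o(1)$, this completes the proof of Theorem 1. ∎

## 5 Discussion

The analogy drawn in [1] between a random network and the $O(N)$ vector model continues past the critical point. Throughout the window (1.4), the symmetric part of the interaction fixes the amplitude of one mode and stabilizes all the others. The part that breaks the symmetry is a perturbation of size $\epsilon N^{1/4}$. The depth $T$ does not enter, since the statements concern an invariant set and hold for all time.

If the edge of chaos at finite width is defined as the first gain above $1$ at which there is no stable equilibrium or cycle, Theorem 1 shows that it is at least $1+N^{-1/4-o(1)}$. The linear instability moves in the opposite direction, and only by $N^{-1/2+o(1)}$.

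We expect chaos to begin at $\epsilon=N^{-1/4+o(1)}$, but we have not proved it. Besides Theorem 1(c), there are two heuristic reasons to expect this. Near threshold, MFT gives a Lyapunov exponent of order $\epsilon^2$ and a correlation time of order $1/\epsilon$ [2, 3]. The former matches the spectral gap $N^{-1/2}$ at $\epsilon\approx N^{-1/4}$. The latter matches the dephasing time of Corollary 2 at the same scale, up to logarithms.

The result has three further limitations. First, the stability is local, and we do not exclude other attractors. A random initial condition excites a growing number of frequencies, whereas Lemma 4 handles a bounded number of vectors. Second, noise, bias and input are absent, and the activation is odd. Third, the convergence in $N$ is slow: at moderate widths the rightmost eigenvalue is often real [13, 15], and one would then expect a pair of equilibria in place of the cycle.

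## A Small singular values outside the unit disc

The following bound is a real counterpart of [14, Proposition 2.7]. For real matrices, a bound without the Gaussian factors in $D$ was proved in [18]. Those factors are needed in sec. 3, where they pay for the $N^{1/4}$ resolution cells along the edge.

**Lemma 6.** *Let $|z|^2=1+D/\sqrt N$ with $1\le D\le3\log N$, and let $L\ge2$. For large $N$,*

$$\mathbb P\big(\|R(z)\|\ge LN^{3/4}\big)\le\frac{CD^4}{L}\Big[e^{-(D-1)^2/2}+e^{-(D-1)^2/4}\,e^{-L^2N(\operatorname{Im}z)^2/16}\Big].$$

*Proof.* The idea is to compute the law of $R(z)$ applied to a Gaussian vector. Write $z=x+iy$, and set $\beta=\sqrt N|y|$ and $\mathsf J=\begin{pmatrix}x&y\\-y&x\end{pmatrix}$. Let $\Xi\in\mathbb R^{N\times2}$ have independent $\mathcal N(0,1/N)$ entries, independent of $W$. Define $H\in\mathbb R^{N\times2}$ by

$$H\mathsf J-WH=\Xi,\qquad\text{that is,}\qquad H\tbinom1i=R(z)\,\Xi\tbinom1i .$$

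Let $q_1\ge q_2$ be the eigenvalues of $H^{\mathsf T}H$. Put $t_j=1/(1+q_j)$ and $\tau_j=\sqrt N\,t_j$.

Given $W$, the component of $\Xi\binom1i$ along the top right singular vector of $R(z)$ has squared modulus at least $2/N$ with probability $1/e$. Hence

$$\mathbb P\big(\|R(z)\|\ge LN^{3/4}\big)\le e\,\mathbb P(\tau_1\le L^{-2}).\tag{A.1}$$

**The density of $H$.** The linear map $H\mapsto\Xi$ has Jacobian $|\det(z-W)|^2$. So the density of $H$ is the density of $WH+\Xi$ at $H\mathsf J$, multiplied by

$$\mathbb E\big[\,|\det(z-W)|^2\ \big|\ WH+\Xi=H\mathsf J\,\big].$$

It is invariant under $O(N)$ on the left and $SO(2)$ on the right. We may therefore take $H$ to be $\operatorname{diag}(\sqrt{q_1},\sqrt{q_2})$ followed by zero rows. The first factor is then

$$\Big(\frac N{2\pi}\Big)^N(t_1t_2)^{N/2}\exp\Big[-\frac N2|z|^2(2-t_1-t_2)-\frac{\beta^2v^2}2\Big],\qquad v:=\frac{\tau_2-\tau_1}{\sqrt{\tau_1\tau_2}}.\tag{A.2}$$

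**The determinant.** Under the conditioning, the entries of $W$ remain independent. Their variance is $t_j/N$ in columns $j=1,2$, and $1/N$ in the other columns. The mean of $z-W$ is $\operatorname{diag}(B,z,\dots,z)$, where

$$B=\begin{pmatrix}iy+xt_1&-y\sqrt{q_1q_2}\,t_2\\ y\sqrt{q_1q_2}\,t_1&iy+xt_2\end{pmatrix},\qquad\det B=iyz\,(t_1+t_2)+|z|^2t_1t_2 .$$

Expand the determinant in minors of the centered part, which are mutually orthogonal. The conditional second moment equals

$$|\det B|^2\,T_0+\sum_{i,j}|B_{ij}|^2\,t_{3-j}\,T_1+t_1t_2\,T_2,\qquad T_l=\sum_{k=0}^{N-2}\binom{N-2}k|z|^{2(N-2-k)}\frac{(k+l)!}{N^{k+l}} .$$

Put $m=N-2-k$. Stirling's formula and the variance of a Poisson variable give, for $l\le2$,

$$T_l\le|z|^{2N}\frac{(N-2)!}{N^{N-2}}\sum_{m\ge0}\frac{N^m}{m!}\Big|\frac{N-m}N\Big|^l\le C|z|^{2N}N^{(1-l)/2}.$$

Since $\sum_{i,j}|B_{ij}|^2t_{3-j}\le C(y^2t_2+t_1t_2^2)$, the conditional second moment is at most

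$$C\,|z|^{2N}N^{-3/2}\,\tau_2\,(\beta^2+\tau_1)(1+\tau_2)^2 .\tag{A.3}$$

**The law of $(\tau_1,\tau_2)$.** Lebesgue measure in $H$ induces the Wishart measure $c_N(q_1q_2)^{(N-3)/2}(q_1-q_2)\,dq_1dq_2$. The function $(N/2\pi)^Ne^{-N(q_1+q_2)/2}$ integrates to one against it. Restricting that integral to $|q_j-1|\le N^{-1/2}$ shows that $(N/2\pi)^Nc_N\le Ce^NN^{3/2}$.

Multiply this measure by (A.2) and (A.3). The exponential factors that do not involve $\beta$ combine to

$$e^{N(1-|z|^2)}|z|^{2N}\prod_j(1-t_j)^{(N-3)/2}e^{N|z|^2t_j/2}\le C\prod_je^{-(\tau_j-D)^2/4},$$

where we used $\log(1-t)\le-t-t^2/2$ and $D^3\ll\sqrt N$. The density of $\tau_1\le\tau_2$ is therefore at most

$$C\,(\beta^2+\tau_1)(1+\tau_2)^2\,\frac v{\tau_1}\,\exp\Big[-\frac{\beta^2v^2}2-\frac{(\tau_1-D)^2+(\tau_2-D)^2}4\Big].\tag{A.4}$$

**Integration.** Fix $\tau_1\le L^{-2}$. Then $e^{-(\tau_1-D)^2/4}\le e^{-(D-1)^2/4}$, and $d\tau_2\le2\tau_1(1+v)\,dv$. On the shell $k-1<\tau_2\le k$ we have $v\le\sqrt{k/\tau_1}$, so

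$$\int_{\rm shell}(\beta^2+\tau_1)\,\frac v{\tau_1}\,e^{-\beta^2v^2/4}\,d\tau_2\le Ck^{3/2}\,\tau_1^{-1/2}.$$

On the shell $k=1$, (A.4) supplies a second factor $e^{-(D-1)^2/4}$. On the shells $k\ge2$ we have $v^2\ge L^2/4$, so the unused factor $e^{-\beta^2v^2/4}$ is at most $e^{-\beta^2L^2/16}$. The sum over these shells of $k^{7/2}\sup e^{-(\tau_2-D)^2/4}$ is at most $CD^4$.

Finally, $\int_0^{L^{-2}}\tau_1^{-1/2}\,d\tau_1=2/L$. Combining these bounds with (A.1) proves the lemma. ∎

## References

[1] K. T. Grosvenor and R. Jefferson, *The edge of chaos: quantum field theory and deep neural networks*, arXiv:2109.13247.

[2] H. Sompolinsky, A. Crisanti and H.-J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. 61 (1988) 259.

[3] A. Crisanti and H. Sompolinsky, *Path integral approach to random neural networks*, Phys. Rev. E 98 (2018) 062120.

[4] B. Doyon, B. Cessac, M. Quoy and M. Samuelides, *Control of the transition to chaos in neural networks with random connectivity*, Int. J. Bifurcation and Chaos 3 (1993) 279.

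[5] R. Engelken, F. Wolf and L. F. Abbott, *Lyapunov spectra of chaotic recurrent neural networks*, arXiv:2006.02427.

[6] G. Wainrib and L. C. García del Molino, *Optimal system size for complex dynamics in random neural networks near criticality*, arXiv:1301.3779.

[7] A. Crisanti and H. Sompolinsky, *Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model*, Phys. Rev. A 36 (1987) 4922.

[8] G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Relat. Fields 102 (1995) 455.

[9] K. Segadlo, B. Epping, A. van Meegen, D. Dahmen, M. Krämer and M. Helias, *Unified field theoretical approach to deep and recurrent neuronal networks*, arXiv:2112.05589.

[10] M. Seleznova, *How long does infinite width last? Signal propagation in long-range linear recurrences*, arXiv:2605.05113.

[11] A. Caesar, *Finite-width shift of the edge of chaos in deep neural networks*, arXiv:2611.06582.

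[12] G. Akemann and M. J. Phillips, *The interpolating Airy kernels for the β=1 and β=4 elliptic Ginibre ensembles*, J. Stat. Phys. 155 (2014) 421.

[13] G. Cipolloni, L. Erdős, D. Schröder and Y. Xu, *Directional extremal statistics for Ginibre eigenvalues*, arXiv:2206.04443.

[14] G. Cipolloni, L. Erdős, D. Schröder and Y. Xu, *On the rightmost eigenvalue of non-Hermitian random matrices*, arXiv:2206.04448.

[15] B. Rider and C. D. Sinclair, *Extremal laws for the real Ginibre ensemble*, Ann. Appl. Probab. 24 (2014) 1621.

[16] J. Alt, L. Erdős and T. Krüger, *Spectral radius of random matrices with independent entries*, Probab. Math. Phys. 2 (2021) 221.

[17] G. Cipolloni, L. Erdős and D. Schröder, *Edge universality for non-Hermitian random matrices*, arXiv:1908.00969.

[18] G. Cipolloni, L. Erdős and D. Schröder, *Optimal lower bound on the least singular value of the shifted Ginibre ensemble*, Probab. Math. Phys. 1 (2020) 101.

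[19] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access 5 (2017) 2020.

[20] S. Rangan, P. Schniter and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inf. Theory 65 (2019) 6664.

[21] K. Takeuchi, *Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements*, IEEE Trans. Inf. Theory 66 (2020) 368.

[22] A. Edelman, *The probability that a random real Gaussian matrix has k real eigenvalues, related distributions, and the circular law*, J. Multivariate Anal. 60 (1997) 203.

[23] Y. V. Fyodorov, *On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry*, Commun. Math. Phys. 363 (2018) 579.
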